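# How Far Can Fixed News Agencies Move a Cyber-Social Network under Confirmation Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the cyber-social network model of Mao, Bolouki and Akyol on a strongly connected network of $n$ individuals. The individuals share one bias profile and ignore news agencies farther than $\sigma$ from their current opinion. We ask whether agencies that never move can force the equilibrium far outside the range of innate opinions. Without personalized exposure they cannot: some equilibrium lies within $3\sigma$ of that range. With personalized exposure and truncated linear weights, the answer depends on whether trust satisfies detailed balance. If it does, some equilibrium lies within $(n+3)\sigma/2$ of the range, and this constant is optimal. If it does not, and $\sigma<1/4$, fixed agencies can create a globally attracting equilibrium arbitrarily close to consensus at any prescribed point of $[\sigma,1-\sigma]$. This steering result holds for every profile. For convex nonlinear profiles and $n\ge3$, it also holds under detailed balance.

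## 1 INTRODUCTION

A READER with strong confirmation bias listens only to sources that nearly agree with her, so one source cannot move her far. A chain of sources might, with each handing her on to the next. In the model of [1], the weight given to news agencies is taken from the weight on the innate opinion, so a dense chain can almost switch the innate opinion off. Can such a chain take a population anywhere?

The equilibrium estimates of [1, Theorem 2] and their multidimensional extension [3, Theorem 3] do not answer this question. They assume a contraction and bound each weight separately, so they deteriorate as agencies are added. The work [2] treats two competing sources, and [4] bounds the effect of sources whose weights do not depend on the state. Fixed media in bounded-confidence models without innate opinions are studied in [5], [6]. Steering in such models has been obtained with time-varying controls [7], [8]. Detailed balance appears in [9], for a different model, as a condition under which moderate confirmation bias leaves each agent's influence unchanged. To our knowledge, neither a limit on the reach of arbitrarily many fixed agencies nor steering by fixed agencies was known for the model of [1].

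Table 1 summarizes our three contributions.

- We bound the reach of the agencies independently of their number, positions and strengths, with no contraction assumption.
- We show that any failure of detailed balance, such as a one-way triangle, lets fixed agencies steer the whole network.
- For linear weights without detailed balance, we show that $O(1/\sigma)$ agencies can carry a group across the opinion range in $O(\sigma^{-3})$ steps.

Table 1. Reach of Fixed News Agencies (Definition 1)

| Exposure | Network | Profile | Reach |
|---|---|---|---|
| not personalized | any | any | $\le3\sigma$ |
| personalized | detailed balance | linear | $\le(n+3)\sigma/2$, sharp |
| personalized | no detailed balance | any | $\ge1-\sigma$ for $\sigma<1/4$ |
| personalized | $n\ge3$ | convex, nonlinear | $\ge1-\sigma$ for $\sigma<1/4$ |

Two ideas come from physics. Translating an energy minimizer by a period is standard for Frenkel–Kontorova chains [10]. Transport without external bias, caused by one-way coupling, was observed in oscillator arrays [11]; see [12] for ratchets in general. Here the forces cannot be chosen freely, because they must come from attracting sources within a weight budget.

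Section 2 formulates the problem, and Section 3 proves the upper bounds. Sections 4 and 5 treat steering and its cost. Section 6 concludes.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

Vector inequalities are entrywise, $[z^-,z^+]$ denotes a box, and $\mathbf 1$ is the all-ones vector. The trust matrix $W=[w_{ij}]\ge0$ has a strongly connected digraph ($n=1$ is allowed), and
$$a_i=1-\sum_jw_{ij}>0\quad\text{for all }i.$$
The stochastic matrix $P=W+\operatorname{diag}(a_i)$ has a stationary distribution $\xi>0$.

We call $W$ *reciprocal* if it satisfies detailed balance, $\xi_iw_{ij}=\xi_jw_{ji}$. By Kolmogorov's criterion, this means that the product of the weights around every cycle is the same in both directions. Symmetric matrices are reciprocal, as are all networks with $n\le2$.

### 2.2 Auxiliary Lemma

We use the standard sub- and supersolution principle.

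***Lemma 1.*** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous, with $\Phi_i$ nondecreasing in $x_j$ for $j\ne i$. If $z^-\le z^+$, $\Phi(z^-)\ge z^-$ and $\Phi(z^+)\le z^+$, then $\Phi$ has a fixed point in $[z^-,z^+]$.

*Proof:* By Brouwer's theorem, $\Phi$ followed by projection onto the box has a fixed point $x$. If $\Phi_i(x)>z_i^+$, then $x_i=z_i^+$, so $\Phi_i(x)\le\Phi_i(z^+)\le z_i^+$, a contradiction. The lower faces are treated likewise. □

### 2.3 Problem Formulation

Individual $i$ has opinion $x_i(t)\in[0,1]$ and innate opinion $s_i\in[0,1]$. Agency $k$ has a fixed opinion $y_k\in[0,1]$. The dynamics of [1] is $x(t+1)=\Phi(x(t))$, where
$$\Phi_i(x)=\alpha_i(x_i)s_i+\sum_jw_{ij}x_j+\sum_k\hat w_{ik}(x_i)y_k,\qquad \alpha_i=a_i-\sum_k\hat w_{ik}.\tag{1}$$

***Assumption 1.*** The weights are $\hat w_{ik}(x)=\beta_{ik}\,g((x-y_k)/\sigma)$ with $\beta_{ik}\ge0$ and $\sigma>0$. The *profile* $g$ is even, continuous, and zero outside $(-1,1)$. On $[0,1]$ it is $C^1$ and strictly decreasing. We normalize $\int g=1$.

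The *linear* profile is $g(u)=(1-|u|)_+$. A profile is *convex* if it is convex on $[0,1]$. The weights in [1] are everywhere positive, whereas ours vanish beyond $\sigma$. Rescaled and cut off at zero, the linear, logarithmic and sine weights of [1] all give profiles.

A *cyber layer* is a finite family $(y_k,\beta_{ik})$ such that every $\alpha_i$ is nonnegative on $[0,1]$, and hence on $\mathbb R$. It is *not personalized* if $\beta_{ik}/a_i$ does not depend on $i$.

Formula (1) defines $\Phi$ on all of $\mathbb R^n$. Considering a largest and a smallest coordinate shows that every fixed point lies in $[0,1]^n$. Without agencies, the equilibrium lies in $[s_{\min},s_{\max}]^n$.

***Definition 1 (Reach).*** The reach is
$$\mathcal R(W,g,\sigma)=\sup_{s,\ \text{cyber layers}}\ \ \min_{x:\ \Phi(x)=x}\ \ \max_i\ \operatorname{dist}\big(x_i,[s_{\min},s_{\max}]\big).$$

***Remark 1.*** The minimum is essential. One agency with $\hat w_{i1}(y_1)=a_i$ for all $i$ makes $y_1\mathbf 1$ an equilibrium wherever $y_1$ is, even if the population never hears it. The reach measures displacement that the agencies can force. When the equilibrium is unique, as in [1]–[3], our upper bounds apply to that equilibrium.

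### 2.4 Cyber Layers as Measures

In all remaining lemmas and proofs, opinions are measured in units of $\sigma$. The radius is then $1$ and the opinion range is $[0,L]$, with $L=1/\sigma$. The model is invariant under the reflection $x\mapsto L-x$.

For a locally finite signed measure or a density $\mu$, let
$$T[\mu](x)=\int g(x-y)\,\mu(dy),\qquad Q[\mu](x)=\int(y-x)g(x-y)\,\mu(dy).$$
With $\mu_i=\sum_k\beta_{ik}\delta_{y_k}$, we have $\alpha_i=a_i-T[\mu_i]$ and $\Phi_i(x)=(Px)_i+D_i(x_i)$, where the *drift* is
$$D_i(x)=Q[\mu_i](x)+\alpha_i(x)(s_i-x)=a_i(s_i-x)+\int(y-s_i)g(x-y)\,\mu_i(dy).\tag{2}$$
We use the same formulas for general $\mu_i$. The constant density $a_i$ gives $\alpha_i=D_i=0$.

***Lemma 2.*** Let each $\mu_i$ be nonnegative on $[-1,L+1]$, with $T[\mu_i]\le a_i$ on $[0,L]$. Let $\tilde D_i$ be the drift of its restriction to $[0,L]$. Then
$$\tilde D_i\ge D_i\ \text{ on }[0,L-1],\qquad \tilde D_i\le D_i\ \text{ on }[1,L].\tag{3}$$
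For every $\eta>0$, some cyber layer has drifts that differ from the $\tilde D_i$ by functions with supremum norm and Lipschitz constant at most $\eta$ on $[0,L]$. It can be taken of the form $\beta_{ik}=\beta_ib_{ik}$ with $b_{ik}\in\{0,1\}$, as in [1].

*Proof:* By (2), deleting mass at $y<0$ raises the drift, and deleting mass at $y>L$ lowers it. This gives (3).

Give individual $i$ her own $N$ agencies, of equal mass, at the quantiles of the restricted measure. The distribution functions converge uniformly as $N\to\infty$. Since $g$ and $g'$ are uniform limits of step functions, $T[\mu_i]$ and the last integral in (2) converge uniformly, together with their a.e. derivatives. Multiplying the masses by a factor tending to $1$ restores $\alpha_i\ge0$. □

## 3 EQUILIBRIUM ESTIMATION

Over a suitable window, the average pull of the agencies is determined by the resistance $\alpha_i$ alone.

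***Lemma 3.*** For every $\mu_i$, every profile and every $c\in\mathbb R$,
$$\int g(x-c)D_i(x)\,dx=-\int g(x-c)(2x-c-s_i)\,\alpha_i(x)\,dx.\tag{4}$$
For the linear profile, also
$$\int_c^{c+1}D_i(x)\,dx=-\int_c^{c+1}(3x-2c-1-s_i)\,\alpha_i(x)\,dx.\tag{5}$$

*Proof:* The function $x\mapsto g(x-c)g(x-y)$ is symmetric about $(c+y)/2$. Hence $y-x$ and $x-c$ have the same integral against it. Integrating over $\mu_i(dy)$ gives
$$\int g(x-c)\,Q[\mu_i]\,dx=\int g(x-c)(x-c)(a_i-\alpha_i)\,dx.$$
The term with $a_i$ vanishes, and (4) follows from (2).

For (5), let $U_1,U_2,U_3$ be independent and uniform on $[-\frac12,\frac12]$. Put $X=c+\frac12+U_1$ and $Y=X+U_2+U_3$. Their joint density is $g(x-y)$ for $x\in[c,c+1]$. Exchangeability gives $E[Y-X\mid Y]=2E[U_1\mid Y]$. Thus, for almost every $y$ and by continuity for every $y$,
$$\int_c^{c+1}g(x-y)(y-x)\,dx=\int_c^{c+1}g(x-y)(2x-2c-1)\,dx.$$
Integrate over $\mu_i(dy)$ as before. □

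### 3.1 In the Absence of Personalization

***Theorem 1.*** For every $W$ and every profile, a cyber layer that is not personalized has an equilibrium in $(s_{\min}-3\sigma,\,s_{\max}+3\sigma)^n$. This includes every cyber layer when $n=1$.

*Proof:* Choose $p$ with $s_p=s_{\max}$, and take $c=s_p+2$ in (4). The right side is nonpositive, so $D_p(z^+)\le0$ for some $z^+\in(s_p+1,s_p+3)$. By (2), $D_i/a_i\le D_p/a_p$ for every $i$. Hence $\Phi(z^+\mathbf 1)\le z^+\mathbf 1$.

Reflection gives $z^-\in(s_{\min}-3,s_{\min}-1)$ with $\Phi(z^-\mathbf 1)\ge z^-\mathbf 1$. Apply Lemma 1. □

### 3.2 Linear Weight Functions on Reciprocal Networks

***Theorem 2.*** Let $g$ be linear and $W$ reciprocal. Then $\mathcal R(W,g,\sigma)\le(n+3)\sigma/2$.

*Proof:* Fix $s$ and a cyber layer, and define
$$\mathcal E(z)=\frac14\sum_{i,j}\xi_iw_{ij}(z_i-z_j)^2-\sum_i\xi_i\int_0^{z_i}D_i(x)\,dx.$$
Reciprocity gives $\partial_i\mathcal E(z)=\xi_i(z_i-\Phi_i(z))$. Since $D_i(x)=a_i(s_i-x)$ for large $x$, the minimizers of $\mathcal E$ on $[s_{\max}+1,\infty)^n$ form a nonempty compact set. Let $z$ be one with the least coordinate sum. Minimality gives $\partial_i\mathcal E(z)\ge0$, that is, $\Phi(z)\le z$.

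We claim that no nonempty set $S$ satisfies
$$z_i\ge s_{\max}+2\quad(i\in S),\qquad z_i-z_j\ge\tfrac12\quad(i\in S,\ j\notin S).\tag{6}$$
Suppose one does, and lower every coordinate in $S$ by $1$. The new point is feasible. The quadratic part of $\mathcal E$ does not increase, because $|d-1|\le d$ for $d\ge\frac12$. The other part changes by
$$\sum_{i\in S}\xi_i\int_{z_i-1}^{z_i}D_i(x)\,dx.$$
This is nonpositive by (5), since $c=z_i-1\ge s_i+1$. We obtain a minimizer with a smaller sum, which proves the claim.

Order the coordinates as $z_{(1)}\le\dots\le z_{(n)}$. The claim gives
$$z_{(1)}<s_{\max}+2,\qquad z_{(k+1)}<\max\{s_{\max}+2,\ z_{(k)}+\tfrac12\}.$$
Hence $z_{(n)}<s_{\max}+(n+3)/2$. Reflection gives the corresponding vector below $s_{\min}$, and Lemma 1 completes the proof. □

***Remark 2.*** For small $h>0$, depending on the layer, the gradual update $x\mapsto x+h(\Phi(x)-x)$ is order preserving. Its trajectories from $[s_{\min},s_{\max}]^n$ therefore stay in the boxes of Theorems 1 and 2.

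The constant in Theorem 2 is exact. The first individual can be moved by almost $2\sigma$, and each further individual can add almost $\sigma/2$.

***Theorem 3.*** Let $g$ be linear and $\sigma\le2/(n+5)$. The supremum of $\mathcal R(W,g,\sigma)$ over symmetric networks of $n$ individuals equals $(n+3)\sigma/2$.

*Proof:* Take $s=0$ and $0<\delta<1/4$. For smooth $h$, the linear profile satisfies
$$T[h''](x)=h(x+1)-2h(x)+h(x-1).$$
Let $p$ be smooth and $1$-periodic with mean zero. Choose periodic $p_1,p_2$ with $p_1'=p$ and $p_2'=p_1$. Then
$$yp''=(yp-2p_1)'',\qquad y^2p''=(y^2p-4yp_1+6p_2)''.$$
Hence the density $\rho_p(y)=yp''(y)/2$ satisfies
$$T[\rho_p]=0,\qquad Q[\rho_p]=p.\tag{7}$$

*The network.* Use the path with $w_{k-1,k}=w_{k,k-1}=\varepsilon^k$ for $2\le k\le n$, where $\varepsilon$ is small. Put $\ell_k=(k+3)/2-k\delta$, so that $\ell_k\le L-1$.

*The first individual.* Let $\phi$ be smooth, compactly supported in $(1-\delta,1)$, with $\int\phi=1/3$. The density $\nu(y)=-\sum_{j\ge1}j\phi'''(y-j)$ has $T[\nu]=-\phi'$. Let $d$ be the drift of the density $a_1+\nu$. It is smooth and does not depend on $a_1$. By (5),
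$$\int_c^{c+1}d(x)\,dx=-\int(3x-2c-1)\phi'(x)\,dx=1\qquad(0\le c\le1-\delta).$$
Differentiating in $c$ shows that $d=1+p$ on $[0,\ell_1]$, for some smooth $1$-periodic $p$ with mean zero.

Choose $C>0$ with $\phi'+Cg\ge0$, and set
$$\mu_1=\frac{a_1}2\Big(dy+\sum_{j\in\mathbb Z}\delta_j\Big)+\varepsilon(\nu-\rho_p-C\delta_0).$$
The integer lattice has $T=1$ and $Q=0$. By (2), mass at $y=s_1=0$ does not affect the drift. Thus $\alpha_1=\varepsilon(\phi'+Cg)\ge0$, and $D_1=\varepsilon$ on $[0,\ell_1]$.

*The other individuals.* Take the $1$-periodic sawtooth equal to $u+\delta/2$ on $(-\frac{1+\delta}2,\frac{1-\delta}2]$, and convolve it with an even mollifier of radius $\delta/2$. The result $q$ has mean zero, and
$$q(u)\ge u+\delta/2\qquad\text{for all }u\le\tfrac12-\delta.$$
For $k\ge2$, set $\mu_k=a_k+\varepsilon^k\rho_{q(\cdot-\ell_{k-1})}$. By (7), $\alpha_k=0$ and $D_k(x)=\varepsilon^kq(x-\ell_{k-1})$.

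*The equilibria.* Fix $\varepsilon<\delta/(4L)$ small enough that all $\mu_k$ are nonnegative on $[-1,L+1]$. Apply Lemma 2 with $\eta<\varepsilon^n\delta/4$, and let $x$ be an equilibrium. If $x_1\le\ell_1$, then (3) gives
$$\Phi_1(x)-x_1\ge\varepsilon-\varepsilon^2L-\eta>0.$$
If $x_{k-1}>\ell_{k-1}$ and $x_k\le\ell_k$, then
$$\Phi_k(x)-x_k\ge\varepsilon^k\big[q(x_k-\ell_{k-1})+\ell_{k-1}-x_k\big]-\varepsilon^{k+1}L-\eta>0.$$
Both are impossible, so every equilibrium has $x_n>\ell_n$. Let $\delta\to0$. □

## 4 CONVERGENCE TO A PRESCRIBED OPINION

Throughout this section, one of the following is assumed:

**(a)** $W$ is not reciprocal, and $g$ is any profile.

**(b)** $n\ge3$, and $g$ is convex but not linear.

### 4.1 Drift without Resistance

We first find arrangements of agencies that exert an oscillating pull while leaving the resistance unchanged. Let $M(z)=\int g(u)e^{zu}du$.

***Lemma 4.*** The function $M$ has a zero $\zeta=\chi+\mathrm i\omega$ with $\chi\ge0$ and $\omega>0$. If $g$ is convex and not linear, then $\chi>0$. For every $c\in\mathbb C$, there is a smooth real density $\rho$ with $T[\rho]=0$ and $Q[\rho](x)=\operatorname{Re}(ce^{\zeta x})$.

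*Proof:* The function $M$ is entire of exponential type, even and nonconstant. If it had no zero, Hadamard's theorem would give $M(z)=e^{Az+A'}$, and evenness would force $A=0$. Its zeros are symmetric about both axes, and none is real. This gives $\zeta$.

As in Pólya's criterion [13], a convex profile is a mixture $g(u)=\int(r-|u|)_+\,m(dr)$ with $m\ge0$ on $(0,1]$. If $g$ is not linear, then $m$ is nonzero on $(0,1)$, and it has no atoms there because $g$ is $C^1$. Hence
$$M(\mathrm i\omega)=2\omega^{-2}\int(1-\cos\omega r)\,m(dr)>0,$$
so $\chi>0$.

Finally, $T[e^{zy}]=e^{zx}M(z)$ and $Q[e^{zy}]=e^{zx}M'(z)$. If $\zeta$ has multiplicity $l$, differentiating $l-1$ times at $\zeta$ gives
$$T[y^{l-1}e^{\zeta y}]=0,\qquad Q[y^{l-1}e^{\zeta y}]=M^{(l)}(\zeta)e^{\zeta x}.$$
Multiply by $c/M^{(l)}(\zeta)$ and take real parts. □

We give different individuals different phases, so that the pulls cancel at every consensus. What survives is a second-order term, described by a bilinear form. Let $H=\{u:\xi^\top u=0\}$, let $Z$ be the inverse of $I-P$ on $H$, and put
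$$B(u,u')=\sum_i\xi_iu_i(Zu')_i\qquad(u,u'\in H).$$

***Lemma 5.*** Under (a) or (b), for any $\zeta$ as in Lemma 4, there are $e_1,e_2\in H$ and $v>0$ such that $f(x)=e^{\chi x}(e_1\cos\omega x+e_2\sin\omega x)$ satisfies
$$B(f'(x),f(x))=v\,e^{2\chi x}.\tag{8}$$

*Proof:* For $0\ne u\in H$ and $h=Zu$,
$$B(u,u)=\frac12\sum_{i,j}\xi_iP_{ij}(h_i-h_j)^2>0.$$
So the symmetric part of $B$ is an inner product on $H$, and $\dim H\ge2$ in both cases.

The splitting $H\oplus\mathbb R\mathbf 1$ is $P$-invariant and orthogonal in $\ell^2(\xi)$. Hence $B$ is symmetric exactly when $P$ is self-adjoint in $\ell^2(\xi)$, that is, when $W$ is reciprocal.

We can therefore choose $e_1,e_2$, orthonormal for the symmetric part, with $B(e_2,e_1)=-B(e_1,e_2)\ge0$, and with strict inequality under (a). Expanding gives (8) with
$$v=\chi+\omega B(e_2,e_1)>0.\qquad\square$$

***Example 1.*** Take the linear profile and the one-way triangle $w_{12}=w_{23}=w_{31}=w$. The pulls $f_j(x)=\cos2\pi(x+j/3)$ sum to zero, and each averages to zero over a period. Nevertheless $B(f',f)=\pi/(2\sqrt3\,w)>0$, much as in a three-phase motor. Making the three ties mutual gives $B(f',f)=0$.

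### 4.2 Global Convergence

***Theorem 4.*** Assume (a) or (b), and $\sigma<1/4$. For every $s\in[0,1]^n$, $x^*\in[\sigma,1-\sigma]$ and $\delta>0$, there is a cyber layer of the form $\beta_{ik}=\beta_ib_{ik}$ for which (1) has a unique equilibrium. Every trajectory converges to it, and all its coordinates lie within $\delta$ of $x^*$.

*Proof:* Put $\bar a=\sum_i\xi_ia_i$ and $\bar s=\sum_i\xi_ia_is_i/\bar a$. After moving $x^*$ slightly and reflecting if necessary, we may assume $1<x^*<L-1$ and $x^*>\bar s$.

*Step 1: The layer.* Take $f$ from Lemma 5, and take $\rho_i$ from Lemma 4 with $T[\rho_i]=0$ and $Q[\rho_i]=f_i$. Set
$$\theta=\frac{M'(2\chi)}{M(2\chi)}\ge0,\qquad \kappa=\frac{v}{\bar a\,(x^*+\theta-\bar s)}>0,$$
$$\mu_i(y)=a_i+\varepsilon\rho_i(y)-\varepsilon^2\kappa a_i\frac{e^{2\chi y}}{M(2\chi)}.$$
For small $\varepsilon>0$, these densities are positive on $[-1,L+1]$. They give $\alpha_i(x)=\varepsilon^2\kappa a_ie^{2\chi x}>0$ and
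$$D_i=\varepsilon f_i-\varepsilon^2r_i,\qquad r_i(x)=\kappa a_ie^{2\chi x}(x+\theta-s_i).$$
The corresponding update map is
$$\Psi_i(x)=\sum_jw_{ij}x_j+\psi_i(x_i),\qquad\psi_i(x)=a_ix+D_i(x).$$
For small $\varepsilon$, each $\psi_i$ is increasing on $[-2,L+2]$.

*Step 2: A curve of sub- and supersolutions.* For $\tau\in[-1,L+1]$, consider the equations
$$\Psi(X)=X+\lambda\mathbf 1,\qquad\xi^\top X=\tau.\tag{9}$$
At $\varepsilon=0$ they form an invertible linear system in $(X,\lambda)$, with solution $(\tau\mathbf 1,0)$. The implicit function theorem gives a solution that is smooth in $(\tau,\varepsilon)$. Since $\xi^\top f=0$,
$$X(\tau)=\tau\mathbf 1+\varepsilon Zf(\tau)+O(\varepsilon^2).$$
Multiplying (9) by $\xi^\top$ gives $\lambda=\sum_i\xi_iD_i(X_i)$. By (8),
$$\begin{aligned}\lambda(\tau)&=\varepsilon^2\big[B(f'(\tau),f(\tau))-\xi^\top r(\tau)\big]+O(\varepsilon^3)\\&=\varepsilon^2\kappa\bar a\,e^{2\chi\tau}(x^*-\tau)+O(\varepsilon^3).\end{aligned}$$
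Both expansions hold in $C^1([-1,L+1])$. For small $\varepsilon$, therefore, $X'(\tau)>0$ and $\lambda$ has exactly one zero, $\tau^*=x^*+O(\varepsilon)$. It is positive before $\tau^*$ and negative after, and $\lambda'(\tau^*)<0$.

*Step 3: The boundary.* Let $\tilde\psi_i(x)=a_ix+\tilde D_i(x)$. Since $L>4$, we can fix $\ell$, independent of $\varepsilon$, with
$$1<\ell<\min\{(L-2)/2,\ x^*,\ L-x^*\}.$$
For $x\in[L-1,L]$, the agencies in $[x-1,x]$ alone give $\tilde\psi_i(x)\ge a_i(L-2)/2-O(\varepsilon)$. Also $\psi_i(X_i(\ell))=a_i\ell+O(\varepsilon)$. This and the mirror estimate show that, for small $\varepsilon$,
$$\tilde\psi_i\ge\psi_i(X_i(\ell))\ \text{ on }[L-1,L],\qquad\tilde\psi_i\le\psi_i(X_i(L-\ell))\ \text{ on }[0,1].\tag{10}$$
Now fix $\varepsilon$ so small that, in addition:

- $X(-1)\le0$ and $X(L+1)\ge L\mathbf 1$;
- $X(\ell)\ge\mathbf 1$ and $X(L-\ell)\le(L-1)\mathbf 1$;
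- $\ell<\tau^*<L-\ell$ and $\|X(\tau^*)-x^*\mathbf 1\|_\infty<\delta$.

*Step 4: A contracting box.* The Jacobian $J$ of $\Psi$ at $X(\tau^*)$ is nonnegative. Differentiating (9) gives
$$JX'(\tau^*)=X'(\tau^*)+\lambda'(\tau^*)\mathbf 1<X'(\tau^*).$$
So $\|J\|<1$ in the norm $\max_i|u_i|/X_i'(\tau^*)$. Choose $h>0$ with $\ell<\tau^*-h$ and $\tau^*+h<L-\ell$, so small that the box
$$K=[X(\tau^*-h),\,X(\tau^*+h)]$$
lies within $\delta$ of $x^*\mathbf 1$ and $\Psi$ has Lipschitz constant below $1$ on $K$.

Let $\lambda_0>0$ be the minimum of $|\lambda(\tau)|$ over $|\tau-\tau^*|\ge h$. Apply Lemma 2 with $\eta\le\lambda_0/2$, and call the resulting map $\Phi$. Since $K\subset[1,L-1]^n$, and $\tilde D_i=D_i$ on $[1,L-1]$, we can take $\eta$ so small that $\Phi$ also has Lipschitz constant below $1$ on $K$.

*Step 5: Every trajectory enters the box.* Let $x\in[0,L]^n$ satisfy $x\ge X(\tau)$, where $\tau\le\tau^*-h$. Suppose that either $\tau\le\ell$ or $x\le(L-1)\mathbf 1$. Then (3) and (10) give $\tilde\psi_i(x_i)\ge\psi_i(X_i(\tau))$ for all $i$. Hence
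$$\Phi(x)\ge\Psi(X(\tau))-\eta\mathbf 1\ge X(\tau)+\tfrac12\lambda_0\mathbf 1\ge X(\tau+c),\tag{11}$$
where $c>0$ does not depend on $x$ or $\tau$. The mirror statement holds from above.

Start from $X(-1)\le x(0)\le X(L+1)$. Using the first alternative, (11) and its mirror give $X(\ell)\le x(t)\le X(L-\ell)$ for all large $t$. From then on $x(t)\in[1,L-1]^n$, so the second alternative applies and $x(t)$ enters $K$.

The same inequalities give $\Phi(K)\subset K$. By Banach's fixed-point theorem, every trajectory converges to the same point of $K$. □

***Corollary 1.*** Fix $W$ with $n\ge3$ and a convex profile $g$. Then
$$\lim_{\sigma\to0}\mathcal R(W,g,\sigma)=\begin{cases}0,&g\text{ is linear and }W\text{ is reciprocal},\\1,&\text{otherwise.}\end{cases}$$

*Proof:* Use Theorem 2, and Theorem 4 with $s=0$ and $x^*=1-\sigma$. □

## 5 NUMBER OF AGENCIES AND TRAVEL TIME

Theorem 4 gives no bound on the number of agencies or on the time needed. For the linear profile, transport is possible at polynomial cost if $\beta_{ik}$ may vary from link to link.

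***Theorem 5.*** Let $g$ be linear and $W$ not reciprocal. There is $C=C(W)$ such that, for every $\sigma\le1/C$, some cyber layer with at most $C/\sigma$ agencies has the following property. For every $s$, the trajectory from $x(0)=2\sigma\mathbf 1$ satisfies $x(t)\ge(1-3\sigma)\mathbf 1$ at some time $t\le C\sigma^{-3}$.

*Proof:* All implied constants depend only on $W$. Take $f$ from Lemma 5 with $\zeta=2\pi\mathrm i$, which is a zero of $M(z)=2(\cosh z-1)/z^2$. For $N\ge2$, place agencies at the points $y_k$ of $\frac1N\mathbb Z\cap[0,L]$, with
$$\beta_{ik}=\frac1N\Big(a_i+\frac\varepsilon2y_kf_i''(y_k)\Big),\qquad\varepsilon=\frac{c_0}L.$$
Here $c_0=c_0(W)>0$ is small enough that all $\beta_{ik}\ge0$.

Let $q$ be the $1$-periodic function equal to $u(1-u)$ on $[0,1]$. Summing over $y\in\mathbb Z+j/N$ gives
$$\sum g(x-y)=1,\qquad\sum y\,g(x-y)=x,\qquad\sum y(y-x)g(x-y)=q(x-j/N).$$
Also $\sum_{j=0}^{N-1}f_i''(j/N)=0$. Decreasing $c_0$ so that the formula for $\beta_{ik}$ is nonnegative on $[-1,L+1]$, we obtain $\alpha_i\ge0$ on $[0,L]$. On $[1,L-1]$ we have $\alpha_i=0$ and $D_i=\varepsilon\tilde f_i$, where
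$$\tilde f_i(x)=\frac1{2N}\sum_{j=0}^{N-1}f_i''(j/N)\,q(x-j/N).$$
This is a Riemann sum for $\frac12\int_0^1f_i''(u)q(x-u)\,du=f_i(x)$. Since $q'$ has bounded variation over a period, $\tilde f-f$ has supremum norm and Lipschitz constant $O(1/N)$. Moreover $\xi^\top\tilde f=0$ exactly.

Write $x(t)=\tau_t\mathbf 1+u_t$ with $u_t\in H$, so that $\tau_0=2$ and $u_0=0$. As $P$ is primitive, some norm on $H$ gives $\|P|_H\|\le\varrho$ with $0<\varrho<1$. While $x(t)\in[1,L-1]^n$,
$$u_{t+1}=Pu_t+\varepsilon\tilde f(\tau_t)+O(\varepsilon\|u_t\|),$$
$$\tau_{t+1}-\tau_t=\varepsilon\sum_i\xi_i\big[\tilde f_i(\tau_t+u_{t,i})-\tilde f_i(\tau_t)\big].$$
Hence $u_t=O(\varepsilon)$ and $\tau_{t+1}-\tau_t=O(\varepsilon^2)$. The error $d_t=u_t-\varepsilon Z\tilde f(\tau_t)$ then satisfies $d_{t+1}=Pd_t+O(\varepsilon^2)$, so $d_t=O(\varepsilon\varrho^t+\varepsilon^2)$. By (8),
$$\tau_{t+1}-\tau_t=\varepsilon^2\big(v+O(1/N+\varepsilon+\varrho^t)\big).$$

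Fix $N=N(W)$ large. For large $L$, we get $\tau_t\ge2+\varepsilon^2(vt/2-O(1))$. The state therefore stays in $[1,L-1]^n$ until $\tau_t$ first exceeds $L-2$. This takes $O(L/\varepsilon^2)=O(L^3)$ steps, and all opinions then exceed $L-3$. □

***Remark 3.*** The order $1/\sigma$ is optimal. If $s=0$ and no agency lies in $(c,c+\sigma)$, then $[0,c]^n$ is invariant under (1).

## 6 CONCLUSION

Under a common finite confidence radius, fixed agencies without personalization cannot force the equilibrium more than three radii beyond the innate opinions. Personalized agencies can steer any strongly connected network that violates detailed balance, once $\sigma<1/4$. For linear weights, detailed balance limits the reach to the sharp value $(n+3)\sigma/2$. For $n\ge3$, no other convex profile has a reach that vanishes with $\sigma$.

The steering layers are tailored to the network and keep resistance close to zero, so they describe a worst case. We have not determined the reach on reciprocal networks for concave nonlinear profiles such as $\ln(2-d)$, for unequal radii, or for $n=2$ with a nonlinear profile.
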